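\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newtheorem{thm}{Theorem}
\newcommand{\EP}{\mathsf N}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{The Exact First-Order Capacity Gap of Gaussian Mesh Networks\\ with One Much Weaker Relay or Symmetric Parallel Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian mesh network with one source, one destination and any number of full-duplex relays. Ong and Motani showed that its capacity tends to the broadcast cut-set bound as the relay powers grow. We find the leading term of the gap to this limit, including its constant, in two regimes. In the first, one relay power is of smaller order than all the others, and the relay-to-relay gains are arbitrary. In the second, the relays are identical and do not hear each other. In both, the gains and the source power are fixed, every receiver hears the source, and the destination hears every relay. We first prove that any code operating near the limit must reveal the maximal-ratio combination of all observations to the destination with a sharply specified accuracy. We then attain this accuracy with modulo-lattice relaying. With one relay, the result shows that compress-and-forward is optimal to first order.
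\end{abstract}

\section{Introduction}

In a wireless mesh network, battery-powered clients communicate through routers that have far more power. The capacity of such a network is unknown in general, even with one relay \cite{CEG}. Ong and Motani \cite{OM} considered the Gaussian single source multiple relay single destination (SSMRSD) mesh network. They proved that, as the relay powers grow, the compress-and-forward rate \cite{CEG,KGG} and the capacity $C$ both tend to
\[
C_\infty=\tfrac12\log(1+S),
\]
where $S$ is the sum of the signal-to-noise ratios (SNRs) from the source to the other nodes.

In this paper, we ask how much rate is lost when the relay powers are large but finite. The cut-set bound cannot answer this, since it equals $C_\infty$ above a finite power. Constant-gap approximations \cite{ADT,NNC} are too coarse as well.

Our approach centers on the maximal-ratio combination $M$ of all observations of the source. We show that losing only $\epsilon$ nats forces the destination to know $M$ to within an entropy power of about $2(1+S)\epsilon$. We then find how accurately the relays can deliver $M$.

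Assuming that every receiver hears the source and that the destination hears every relay, we obtain the following results.
\begin{enumerate}
\item For every relay $k$, whatever the powers of the others, $C_\infty-C\ge(1-o(1))\,a_k^2/(2\Gamma_kP_k)$ as its power $P_k$ grows. Here $a_k^2$ is its SNR from the source and $\Gamma_k$ is an explicit function of the gains.
\item This bound is tight when $P_k$ is of smaller order than the other relay powers, for any number of relays and any relay-to-relay gains.
\item For $K$ identical relays that do not hear each other, with SNR $a^2$ from the source and SNR $P\to\infty$ to the destination,
\[
C_\infty-C\sim\frac{Ka^2(1+a^2)}{2(1+Ka^2)P}.
\]
\end{enumerate}
We do not determine the constant for other networks whose smallest relay powers are of the same order.

The closest earlier converses concern a single relay. Wu, Barnes and \"Ozg\"ur \cite{WBO} proved that no finite digital relay link attains $C_\infty$; see also \cite{LO}. El Gamal, Gohari and Nair \cite{EGN} recovered this, and proved that the cut-set bound is loose for the full-duplex Gaussian relay channel. For a fast digital link, their explicit bound \cite[Proposition 2]{EGN} has the right order but leaves the constant open. Its gap is asymptotically $b^2/(1+S)$ times that of compress-and-forward, where $b^2$ is the direct SNR. Their method was recently adapted to the two-relay diamond channel with digital links \cite{GLL}. We know of no published determination of the constant in either of our regimes.

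Our coding schemes build on the modulo-lattice modulation of Kochman and Zamir \cite{KZ}, which Nazer and Gastpar \cite{NG} used to send sums over a multiple access channel. The coherent analog signal in the symmetric scheme is that of \cite{Schein,Gastpar}. The converse uses auxiliary receivers, in the spirit of \cite{GN}. It also uses the fact that a good code has nearly Gaussian estimation error below its design SNR \cite{BS}, and the estimation view of the entropy power inequality \cite{VG}.

Section~\ref{s:model} gives the model, and Section~\ref{s:key} proves the theorem behind both converses. Sections~\ref{s:upper} and~\ref{s:ach} derive upper bounds and achievable rates, which Section~\ref{s:cap} combines. Section~\ref{s:effect} interprets the constants, and Section~\ref{s:concl} concludes.

\section{Channel Model}\label{s:model}

Node $1$ is the source, node $T$ is the destination, and $\cR=\{2,\dots,T-1\}$ is the set of $K=T-2\ge1$ relays. Node $i$ has average power constraint $P_i$. The power gain from $i$ to $j$ is $\lambda_{ij}$, and the noise variance at $j$ is $N_j$. Put
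\[
X=X_1/\sqrt{P_1},\qquad a_j=\sqrt{\lambda_{1j}P_1/N_j},\qquad g_{ij}=\sqrt{\lambda_{ij}/N_j},\qquad g_{ii}=0 .
\]
After scaling, node $j\in\{2,\dots,T\}$ receives
\begin{equation}
Y_j=U_j+\sum_{i\in\cR}g_{ij}X_i,\qquad U_j=a_jX+Z_j,
\end{equation}
where the $Z_j$ are independent white standard Gaussian noises. The source input is a function of the message. Each relay input is a function of that relay's strictly earlier outputs. The destination does not transmit.

Throughout, the number of nodes, the gains and $P_1$ are fixed, and
\begin{equation}\label{e:assume}
a_j>0\quad(2\le j\le T),\qquad g_{iT}>0\quad(i\in\cR).
\end{equation}
Write $b=a_T$, $Y=Y_T$, $\mathbf a=(a_j)_{j=2}^T$ and $\mathbf g_i=(g_{ij})_{j=2}^T$. Define
\begin{equation}\label{e:defs}
S=|\mathbf a|^2,\qquad M=\sum_{j=2}^Ta_jU_j,\qquad
\Gamma_k=(1+S-a_k^2)|\mathbf g_k|^2-(\mathbf a\cdot\mathbf g_k)^2 .
\end{equation}
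By the Cauchy--Schwarz inequality, $\Gamma_k\ge|\mathbf g_k|^2>0$. We call the network \emph{symmetric parallel} if $K\ge2$ and, for all $i,j\in\cR$,
\[
a_j=a,\qquad g_{jT}^2P_j=P,\qquad g_{ij}=0 .
\]

Logarithms are natural, and signals are blocks in $\mathbb R^n$. For random blocks, let $\langle A,A'\rangle=\frac1nE[A^{\mathsf T}A']$ and $\|A\|^2=\langle A,A\rangle$. The entropy power is $\EP(A|F)=e^{2h(A|F)/n}/(2\pi e)$, and it is at most $\|A-E[A|F]\|^2$. The letter $B$ denotes an independent standard Gaussian block. We use three known facts.

\begin{itemize}
\item[(F1)] \emph{Conditional entropy power inequality} \cite{EK}. If $A_1,\dots,A_p$ are independent given $F$, then $\EP(\sum_iA_i|F)\ge\sum_i\EP(A_i|F)$.

\item[(F2)] \emph{I-MMSE identity} \cite{GSV,PV}. Let the blocks $\xi=(\xi_1,\dots,\xi_p)$ have finite second moments. Let $F=H\xi+Z$, where the matrix $H$ acts on the block index and $Z$ is independent and standard Gaussian. With $\Omega=H^{\mathsf T}H$ and $\tilde\xi_i=\xi_i-E[\xi_i|F]$,
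\[
\tfrac1n\,dI(\xi;F)=\tfrac12\textstyle\sum_{i,j}\langle\tilde\xi_i,\tilde\xi_j\rangle\,d\Omega_{ij}.
\]

\item[(F3)] \emph{Good lattices} \cite[Theorems 2 and 3]{OE}. There are lattices $\Lambda\subset\mathbb R^n$, whose Voronoi cells $\mathcal V$ have unit second moment per dimension, with the following property. Let $A$ be a fixed linear combination of finitely many independent blocks, each standard Gaussian or uniform on $\mathcal V$. If $\|A\|<q$, then $\Pr(A\in q\mathcal V)\to1$ as $n\to\infty$. Thus $A$ can be recovered from its residue modulo $q\Lambda$.
\end{itemize}

\section{Good Codes and the Combined Observation}\label{s:key}

For an i.i.d.\ Gaussian input, the entropy power inequality relates the rate loss to the uncertainty about $M$. A codeword is not Gaussian, and the relays might exploit its structure. The next theorem shows that this does not help to first order.

\begin{thm}\label{t:key}
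Consider a code of any length $n$, with any finite relay powers, such that $I(X;Y)\ge n(C_\infty-\epsilon)$. If $\epsilon>0$ is small enough, then
\begin{align}
\EP(M|X,Y)&\le 2(1+S)\,\epsilon\,\bigl(1+O(\epsilon^{1/6}\log\tfrac1\epsilon)\bigr),\label{e:key1}\\
I(M;M+\epsilon^{1/4}B\,|\,X,Y)&=O(n\epsilon^{1/6}).\label{e:key2}
\end{align}
The threshold on $\epsilon$ and the implied constants depend only on $b>0$ and $S$.
\end{thm}

\begin{proof}
Let
\[
W=\sum_{i\in\cR}g_{iT}X_i,\qquad \Theta=M-bY=\sum_{j\in\cR}a_jU_j-bW .
\]
By induction on time, both are functions of $U_\cR=(U_j)_{j\in\cR}$. It suffices to prove the theorem with $\Theta$ in place of $M$.

We keep the code fixed and change the receiver. For $0\le x\le b^2/2$ and $t\ge0$, put $s=b^2-x$, $\sigma=S-x$, $\kappa=1/(1+\sigma)$ and
\[
Y^x=\sqrt s\,X+\frac b{\sqrt s}\,W+Z_T,\qquad G^t=t\Theta+B_t,\qquad F_{x,t}=(Y^x,G^t),
\]
where $B_t$ is an independent standard Brownian motion in $\mathbb R^n$. The two gains in $Y^x$ have constant product. Hence
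\[
M_\sigma:=\Theta+\sqrt s\,Y^x=\sum_{j\in\cR}a_jU_j+\sqrt s\,(\sqrt s\,X+Z_T)
\]
is a sufficient statistic of $(U_\cR,F_{x,t})$ for $X$. It equals $\sigma X$ plus independent Gaussian noise of variance $\sigma$. Therefore $\|X-\kappa M_\sigma\|^2\le\kappa$ and
\[
\Phi(x,t):=\tfrac12\log(1+\sigma)-\tfrac1nI(X;F_{x,t})\ge0,\qquad \Phi(0,0)\le\epsilon .
\]

With $F=F_{x,t}$, write
\[
\tilde A=A-E[A|F],\qquad \Pi A=E[A|X,F]-E[A|F],\qquad m=\|\tilde\Theta\|^2,\qquad
c=\langle\tilde X,\tilde\Theta\rangle=\langle\tilde X,\Pi\Theta\rangle .
\]
Then $m\le1/t$, and $|c|\le\|\Pi\Theta\|$ because $\|\tilde X\|\le1$. Since $\tilde M_\sigma=\tilde\Theta$,
\begin{equation}\label{e:lin}
\|\tilde X-\kappa\tilde\Theta\|^2\le\kappa .
\end{equation}
Apply (F2) to $\xi=(X,W,\Theta)$ in both terms of $I(X;F)=I(\xi;F)-I(\xi;F|X)$. The diagonal of $\Omega$ is $(s,b^2/s,t)$ and its other entries are constant. This gives
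\begin{equation}\label{e:der}
2\,\partial_x\Phi=\|\tilde X\|^2-\kappa-\frac{b^2}{s^2}\|\Pi W\|^2,\qquad
2\,\partial_t\Phi=-\|\Pi\Theta\|^2 .
\end{equation}

\emph{Step 1: lowering the SNR at small cost.}
Let $u=\epsilon^{1/3}$ and $L=\epsilon^{-5/6}$, with $\epsilon$ so small that $2u\le b^2/2$. Follow the path $t=Lx$ for $0\le x\le2u$. By \eqref{e:lin} and \eqref{e:der},
\[
2\frac d{dx}\Phi(x,Lx)\le2\kappa c-\kappa^2m-Lc^2\le\frac1L-\kappa^2m .
\]
Integrating along the path, we obtain
\begin{equation}\label{e:path}
\Phi(x,Lx)+\frac1{2(1+S)^2}\int_0^xm\,dx'\le\epsilon+\epsilon^{7/6}.
\end{equation}

Given $X$, the output $Y^x$ is equivalent to $W+(\sqrt s/b)Z_T$. So the error in estimating $W$ from $(X,F)$ is at most $s/b^2$. By (F2) and \eqref{e:path},
\[
\tfrac1nI(W,\Theta;F_{x,Lx}|X)-\tfrac1nI(W,\Theta;Y|X)
\le\frac12\int_0^x\Bigl(\frac1s+Lm\Bigr)dx'=O(\epsilon^{1/6}).
\]
Adding $bX$ and independent noise to $W+(\sqrt s/b)Z_T$ produces $Y^*$ such that $(X,W,\Theta,Y^*)$ has the law of $(X,W,\Theta,Y)$. The left side above equals $\frac1nI(W,\Theta;F_{x,Lx}|X,Y^*)$. Taking $x=u$, for which $Lx=\epsilon^{-1/2}$, proves \eqref{e:key2}. For every $x\le2u$ we also get
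\begin{equation}\label{e:transfer}
\EP(\Theta|X,Y)\le e^{O(\epsilon^{1/6})}\,\EP(\Theta|F_{x,Lx}).
\end{equation}

\emph{Step 2: choosing an SNR at which the estimate of $X$ is nearly linear.}
For $0\le v\le S$, let $M_v=vX+B'_v$, where $B'$ is a Brownian motion independent of $X$. This agrees in law with the earlier use of $M_\sigma$. Define
\[
\psi_v=(1+v)E[X|M_v]-M_v,\qquad\rho(v)=\|\psi_v\|^2 .
\]
For $v'<v$ we have $E[M_v|M_{v'}]=M_{v'}+(v-v')E[X|M_{v'}]$, and so $E[\psi_v|M_{v'}]=\psi_{v'}$. Thus $\rho$ is nondecreasing, and $\|\psi_v-\psi_{v'}\|^2=\rho(v)-\rho(v')$. By orthogonality,
\[
\|X-E[X|M_v]\|^2=\frac{\|X\|^2+v-\rho(v)}{(1+v)^2}\le\frac1{1+v}-\frac{\rho(v)}{(1+v)^2}.
\]
In particular $\rho$ is continuous. Since $I(X;M)\ge I(X;Y)$, (F2) gives
\[
\epsilon\ge\frac12\int_0^S\frac{\rho(v)}{(1+v)^2}\,dv\ge\frac{u\,\rho(S-u)}{2(1+S)^2}.
\]
Hence $\rho(S-u)\le\eta^2u$, where $\eta=\sqrt2\,(1+S)\epsilon^{1/6}$.

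Choose $\sigma$ to minimize $\rho(v)-\eta^2v$ on $[0,S-u]$. Comparing with $v=S-u$ gives $\sigma\ge S-2u$. Comparing with smaller $v$ gives
\begin{equation}\label{e:lip}
\rho(\sigma)-\rho(v)\le\eta^2(\sigma-v)\qquad(0\le v\le\sigma).
\end{equation}
From now on fix $x=S-\sigma\in[u,2u]$.

The observation $F_{x,t}$ determines $M_\sigma+B_t/t$. Let $v=\sigma^2/(\sigma+1/t)$, so that $\sigma-v\le1/t$. Jointly with $(X,M_\sigma)$, the block $(v/\sigma)(M_\sigma+B_t/t)$ has the law of $M_v$. So \eqref{e:lip} yields $\|\tilde\psi_\sigma\|^2\le\eta^2/t$. By sufficiency of $M_\sigma$, and since $m\le1/t$,
\begin{equation}\label{e:corr}
c=\langle E[X|M_\sigma],\tilde\Theta\rangle=\kappa m+\kappa\langle\tilde\psi_\sigma,\tilde\Theta\rangle\ge\kappa\,(m-\eta/t)\qquad(t>0).
\end{equation}

\emph{Step 3: revealing the rest of $\Theta$.}
Let $t_0=Lx\ge\epsilon^{-1/2}$ and $w=\EP(\Theta|F_{x,t_0})\le1/t_0$. If $w<\epsilon$, then \eqref{e:key1} follows from \eqref{e:transfer}. So assume $w\ge\epsilon$, and set
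\[
\theta(t)=\frac{w}{1+(t-t_0)w}\le\min\{w,1/t\}\qquad(t\ge t_0).
\]
By (F2) and (F1),
\[
\int_{t_0}^tm\,dt'=\tfrac2nI(\Theta;G^t-G^{t_0}|F_{x,t_0})\ge\log\bigl(1+(t-t_0)w\bigr)=\int_{t_0}^t\theta\,dt' .
\]
As $\theta$ is positive and decreasing, integration by parts gives the first inequality below. Splitting the integral at $t=1/w$ gives the second:
\[
\int_{t_0}^\infty\theta m\,dt\ge\int_{t_0}^\infty\theta^2dt=w,\qquad
\int_{t_0}^\infty\frac\theta t\,dt\le w\bigl(1+\log\tfrac1\epsilon\bigr).
\]
By \eqref{e:lin}, $\|\tilde X\|^2\le\kappa(1+3\epsilon^{1/4})$ for $t\ge t_0$. Expanding $\|\Pi\Theta-\theta\tilde X\|^2\ge0$ gives $\|\Pi\Theta\|^2\ge2\theta c-\theta^2\|\tilde X\|^2$. Using $\Phi\ge0$, \eqref{e:der} and \eqref{e:corr}, we conclude that
\[
2\Phi(x,t_0)\ge\int_{t_0}^\infty\|\Pi\Theta\|^2dt\ge
\kappa w\Bigl[1-3\epsilon^{1/4}-2\eta\bigl(1+\log\tfrac1\epsilon\bigr)\Bigr].
\]
Since $\kappa\ge1/(1+S)$, this together with \eqref{e:path} and \eqref{e:transfer} proves \eqref{e:key1}.
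\end{proof}

\section{Capacity Upper Bounds}\label{s:upper}

If $C>C_\infty-\epsilon$, Fano's inequality gives a code to which Theorem~\ref{t:key} applies. We bound $\EP(M|X,Y)$ from below for this code.

\subsection{The General Network}

Fix a relay $k$. Let $\epsilon=(1-\delta)a_k^2/(2\Gamma_kP_k)$ with $0<\delta\le1/2$, and suppose that $C>C_\infty-\epsilon$. Define
\[
Y'_j=U_j+g_{kj}X_k\quad(j\ne k),\qquad \mathbf Y'=(Y'_j)_{j\ne k}.
\]
From $\mathbf Y'$ one can compute, in time order, the inputs of the other relays and all $Y_j$ with $j\neq k$. In particular, $\mathbf Y'$ determines $Y$.

Given $X$ and all past noises, the current input of relay $k$ is fixed. The current symbols of $(M,\mathbf Y')$ are then an affine function of the $K+1$ current noises, with determinant $\pm a_k$. By the chain rule,
\[
h(M,\mathbf Y'|X)\ge\tfrac n2\log\bigl((2\pi e)^{K+1}a_k^2\bigr).
\]

Let $Q$ be the time-averaged $2\times2$ second-moment matrix of $(X,X_k)$. Let $G$ be the Gram matrix of $(a_j)_{j\ne k}$ and $(g_{kj})_{j\neq k}$. The time-averaged second-moment matrix of $\mathbf Y'$ has determinant
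\[
1+\operatorname{tr}(QG)+\det Q\det G\le P_k\bigl(|\mathbf g_k|^2+\det G\bigr)+O(\sqrt{P_k})=\Gamma_kP_k+O(\sqrt{P_k}).
\]
Therefore
\[
h(\mathbf Y'|X)=h(\mathbf Y')-I(X;\mathbf Y')\le
\tfrac n2\log\bigl((2\pi e)^K(\Gamma_kP_k+O(\sqrt{P_k}))\bigr)-n(C_\infty-\epsilon).
\]
Subtracting the two entropy bounds gives
\[
\EP(M|X,Y)\ge\EP(M|X,\mathbf Y')\ge\frac{(1+S)\,a_k^2\,e^{-2\epsilon}}{\Gamma_kP_k+O(\sqrt{P_k})}.
\]
Comparison with \eqref{e:key1} forces $\delta=O(P_k^{-1/6}\log P_k)$.

\subsection{The Symmetric Parallel Network}

Fix $0<\delta<1$, let
\[
\epsilon=(1-\delta)\frac{Ka^2(1+a^2)}{2(1+Ka^2)P},
\]
and suppose that $C>C_\infty-\epsilon$ for arbitrarily large $P$. Put $W_j=g_{jT}X_j$ and $\Theta_j=aU_j-bW_j$, so that $\Theta=M-bY=\sum_j\Theta_j$. Given $X$, the triples $(U_j,W_j,\Theta_j)$ are independent. Also, each symbol of $\Theta_j$ is $a$ times a new noise symbol plus a function of $X$ and the earlier symbols. Hence $\EP(\Theta_j|X)=a^2$.

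A direct use of (F1) gives only $\EP(\Theta|X)\ge Ka^2$. We will show that
\begin{equation}\label{e:twoscale}
\EP(\Theta|X)\ge(1-o(1))K^2a^2 .
\end{equation}
The reason is that each $\Theta_j$ must look discrete at one scale and continuous at a larger scale, and (F1) can be used at both.

\emph{The two scales.} Define
\[
I_j(\nu)=\tfrac1nI(\Theta_j;\Theta_j+\sqrt\nu B|X),\qquad
p_j(\nu)=\nu e^{2I_j(\nu)}=\EP(\Theta_j+\sqrt\nu B|X).
\]
Define $I_0$ and $p_0$ in the same way from $\Theta$. Each $I_j$ is nonincreasing and each $p_j$ is nondecreasing. Let $J_j=\frac1nI(\Theta_j;W_j+Z_T|X)$.

Conditioning on the other relays' observations can only reduce $h(\Theta|X,Y)$ and $h(\Theta+\epsilon^{1/4}B|X,Y)$. So \eqref{e:key1} and \eqref{e:key2} give, respectively,
\[
a^2e^{-2J_j}=O(1/P),\qquad I_j(\sqrt\epsilon)\le J_j+O(1).
\]
Since $bW_j=a^2X-(\Theta_j+B)+aZ_j+B$, we also have
\[
J_j\le I_j(1)+\tfrac1nI(\Theta_j;W_j+Z_T|X,\Theta_j+B)\le I_j(1)+\tfrac12\log\Bigl(1+\frac{1+a^2}{b^2}\Bigr).
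\]
The power constraint gives $p_j(P)=O(P)$. Together these bounds show that
\[
I_j(\sqrt\epsilon)-I_j(1)=O(1),\qquad \log p_j(P)-\log p_j(1)=O(1).
\]
Each of $[\sqrt\epsilon,1]$ and $[1,P]$ contains on the order of $\log P$ non-overlapping intervals $[\nu,K\nu]$. Sum over $j$ and apply the pigeonhole principle. We obtain $\nu_1\le1\le\nu_2$ such that, for all $j\in\cR$,
\begin{equation}\label{e:flat}
I_j(\nu_1)-I_j(K\nu_1)=o(1),\qquad p_j(K\nu_2)=(1+o(1))\,p_j(\nu_2).
\end{equation}

\emph{Proof of \eqref{e:twoscale}.} Let $G_j=\Theta_j+\sqrt{\nu_1}B^{(j)}$, with independent standard Gaussian $B^{(j)}$. Then
\[
h(\Theta|X)=nI_0(K\nu_1)+h\bigl(\Theta\big|X,\textstyle\sum_jG_j\bigr)\ge nI_0(K\nu_1)+h\bigl(\Theta|X,(G_j)_j\bigr).
\]
The $\Theta_j$ are independent given $(X,(G_j)_j)$, so (F1) gives
\begin{equation}\label{e:fine}
\EP(\Theta|X)\ge a^2\sum_{j\in\cR}e^{2I_0(K\nu_1)-2I_j(\nu_1)}.
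\end{equation}
The difference $I_0(\nu)-I_j(\nu)=\frac1nI(\Theta-\Theta_j;\Theta+\sqrt\nu B|X)$ is nonincreasing in $\nu$, by data processing. This is the submodularity of the entropy of sums \cite{Madiman}. A second use of (F1) now gives
\[
e^{2I_0(K\nu_1)-2I_j(K\nu_1)}\ge\frac{p_0(K\nu_2)}{p_j(K\nu_2)}\ge\frac{\sum_{i\in\cR}p_i(\nu_2)}{p_j(K\nu_2)} .
\]
Insert this and \eqref{e:flat} in \eqref{e:fine}. Since $(\sum_ip_i)(\sum_j1/p_j)\ge K^2$, we obtain \eqref{e:twoscale}.

\emph{The entropy of the output.} Let $v=\sum_j\|W_j-E[W_j|X]\|^2$. By conditional independence,
\[
\Bigl\|\sum_jW_j\Bigr\|^2\le v+K\sum_j\|E[W_j|X]\|^2\le K^2P-(K-1)v .
\]
So $\EP(Y)\le K^2P-(K-1)v+o(P)$.

Next let $\bar Y=Y+P^{1/4}B$. It is a function of $U_\cR$ and $U_T+P^{1/4}B$, so $I(X;\bar Y)\le\frac n2\log(1+Ka^2+o(1))$. Hence
\[
\EP(Y)\le\EP(\bar Y)=e^{2I(X;\bar Y)/n}\,\EP(\bar Y|X)\le(1+Ka^2)v+o(P).
\]
The leading terms of these two bounds cross at $v=KP/(1+a^2)$. Therefore
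\begin{equation}\label{e:out}
\EP(Y)\le(1+o(1))\frac{K(1+Ka^2)}{1+a^2}P .
\end{equation}

Finally, $h(\Theta|X,Y)+h(Y|X)=h(\Theta|X)+h(Y|X,\Theta)\ge h(\Theta|X)+h(Z_T)$. Also $\EP(Y|X)\le e^{2\epsilon}\EP(Y)/(1+S)$. By \eqref{e:key1} and \eqref{e:out},
\[
\EP(\Theta|X)\le\EP(\Theta|X,Y)\,\EP(Y|X)\le(2+o(1))\,\epsilon\,\EP(Y)\le(1-\delta+o(1))K^2a^2 .
\]
This contradicts \eqref{e:twoscale}. The two subsections prove the following theorem.

\begin{thm}\label{t:upper}
Assume \eqref{e:assume}. For every relay $k$, as $P_k\to\infty$ and uniformly in the other relay powers,
\[
C\le C_\infty-\frac{a_k^2}{2\Gamma_kP_k}\bigl(1-O(P_k^{-1/6}\log P_k)\bigr).
\]
For a symmetric parallel network, as $P\to\infty$,
\[
C\le C_\infty-(1-o(1))\frac{Ka^2(1+a^2)}{2(1+Ka^2)P}.
\]
\end{thm}

\section{Achievable Rates}\label{s:ach}

\subsection{From Estimating $M$ to Communicating}

Let the source send i.i.d.\ standard Gaussian symbols over a frame of $J$ blocks of length $n$. The relays are silent in the first block, and they share random dithers with the destination. Suppose that for each of the first $J-2$ blocks there is a block $\hat M$ with $\|\hat M-M\|^2\le D$. Suppose also that the destination can compute $\hat M$ with probability tending to one as $n\to\infty$. If this holds for every fixed $J$, then
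\begin{equation}\label{e:rate}
C\ge C_\infty-\frac12\log\Bigl(1+\frac D{1+S}\Bigr)\ge C_\infty-\frac D{2(1+S)}.
\end{equation}

To see this, project the destination's estimate onto the centered ball of radius $\sqrt{2nS(1+S)}$. If the computation succeeds and $M$ lies in the ball, projection does not increase the error. The remaining event has vanishing probability, and it contributes $o(1)$ by the Cauchy--Schwarz inequality.

Now $X-M/(1+S)$ has variance $1/(1+S)$ and is independent of all the $U_j$ and the dithers. So the destination estimates these blocks of $X$ with mean squared error at most
\[
\frac1{1+S}+\frac{D+o(1)}{(1+S)^2}.
\]
By the Gaussian maximum entropy bound, the mutual information per symbol is asymptotically at least the middle expression in \eqref{e:rate}, as $n$ and then $J$ grow.

Independent frames form a memoryless channel, to which Gaussian random coding applies. After adding a small fraction of idle time, all energy constraints hold with probability tending to one. A node that would exceed its budget stays silent. The codebook and dithers can then be fixed, which proves \eqref{e:rate}.

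Below, the superscripts $+$ and $++$ refer to the next two blocks. Every reduction modulo a lattice uses a fresh dither, uniform on the Voronoi cell of that lattice. Taken in the order in which they are formed, the residues are then uniform, mutually independent, and independent of the $U_j$ in all blocks \cite[Lemma 1]{EZ}. So (F3) applies to linear combinations of the residues and the $U_j$.

\subsection{One Much Weaker Relay}

Suppose that $P_k\to\infty$ and $P_i/P_k\to\infty$ for all other relays $i$.

A relay does not know $U_j$, because the other relays interfere with it. It does know its own contribution to the interference. For $\mathbf c=(c_j)_{j=2}^T$, relay $i$ can compute $\ell_i(\mathbf c)=c_iY_i-(\mathbf c\cdot\mathbf g_i)X_i$, and
\begin{equation}\label{e:local}
\mathbf c\cdot\mathbf U:=\sum_{j=2}^Tc_jU_j=c_TY+\sum_{i\in\cR}\ell_i(\mathbf c).
\end{equation}
Let $\mathcal E=\{\mathbf c:c_k=0,\ \mathbf c\cdot\mathbf g_k=0\}$. For $\mathbf c\in\mathcal E$ we have $\ell_k(\mathbf c)=0$, so these combinations can be sent without relay $k$.

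Let $\mathbf U_{\mathcal E}$ be the projection of $\mathbf U$ onto $\mathcal E$. Put $\mathbf c^0=\mathbf a$. Choose $\mathbf c^1,\mathbf c^2\in\mathcal E$ and $\gamma\in\mathbb R$ so that, with $A_l=\mathbf c^l\cdot\mathbf U$,
\[
A_1=E[M|\mathbf U_{\mathcal E}],\qquad \gamma M+A_2=E[U_T|M,\mathbf U_{\mathcal E}].
\]
Let $v_1=\|M-A_1\|^2$ and $v_2=\|U_T-\gamma M-A_2\|^2$. Then $v_1v_2$ is the determinant of the per-symbol covariance of $(M,U_T)$ given $\mathbf U_{\mathcal E}$.

The covariances of $\mathbf U$ and $\mathbf U_{\mathcal E}$ have determinants $1+S$ and $1+|\mathbf a_{\mathcal E}|^2=\Gamma_k/|\mathbf g_k|^2$. The $k$th coordinate vector and $\mathbf g_k/|\mathbf g_k|$ form an orthonormal basis of $\mathcal E^\perp$. In this basis, the coefficient matrix of $(M,U_T)$ is triangular with determinant $a_kg_{kT}/|\mathbf g_k|$. Thus
\begin{equation}\label{e:det}
v_1v_2=(1+S)\,a_k^2\,g_{kT}^2/\Gamma_k .
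\end{equation}

\emph{Encoding.} Fix $0<\delta<1$ and let $q=g_{kT}\sqrt{P_k}$. Choose $r\to\infty$ with $3q^2r^4\le g_{iT}^2P_i$ for all relays $i\ne k$. Set
\[
q_l=qr^l\quad(l=0,1,2),\qquad \beta_0=(1-\delta)q/\sqrt{v_1},\qquad\beta_l=q_l/\sqrt r\quad(l=1,2).
\]
After each block, relay $i\ne k$ forms, for $l=2,1,0$ in this order,
\[
V_{i,l}=\Bigl[\beta_l\,\ell_i(\mathbf c^l)+d_{i,l}-\sum_{l'>l}V_{i,l'}\Bigr]\bmod q_l\Lambda ,
\]
where $d_{i,l}$ is the dither. Relay $k$ does this only for $l=0$, with $V_{k,l}=d_{k,l}=0$ for $l=1,2$. In the next block, each relay sends $X_i^+=(V_{i,0}+V_{i,1}+V_{i,2})/g_{iT}$. This meets its power constraint.

\emph{Decoding.} The destination receives $Y^+=U_T^++\sum_{i,l}V_{i,l}$. By \eqref{e:local},
\[
Y^++\beta_lc^l_TY-\sum_id_{i,l}\ \equiv\ R_l:=\beta_lA_l+U_T^++\sum_i\sum_{l'<l}V_{i,l'}\pmod{q_l\Lambda}.
\]
For $l=1,2$ we have $\|R_l\|=O(q_l/\sqrt r)<q_l$. So the destination recovers $R_l$ by (F3), and $\|R_l/\beta_l-A_l\|=O(r^{-1/2})$. (If $K=1$, then $A_1=A_2=0$ and we simply put $R_1=R_2=0$.)

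Since $R_0=\beta_0M+U_T^+$,
\[
\|R_0-\beta_0R_1/\beta_1\|\le(1-\delta)q+O(1)+O(qr^{-1/2})<q .
\]
Hence the destination recovers $R_0$ as well. It forms
\[
\hat M=\frac1{\beta_0}\Bigl(R_0-\gamma\frac{R_0^+}{\beta_0}-\frac{R_2^+}{\beta_2}\Bigr).
\]
The block $\beta_0(\hat M-M)$ differs from $U_T^+-\gamma M^+-A_2^+$ by $o(1)$ in norm. By \eqref{e:det}, the error is
\begin{equation}\label{e:D1}
D=\frac{v_2+o(1)}{\beta_0^2}=\frac{1+o(1)}{(1-\delta)^2}\cdot\frac{(1+S)\,a_k^2}{\Gamma_kP_k}.
\end{equation}

\subsection{The Symmetric Parallel Network}

Here the relays spend almost all their power on an analog signal. Let $A=\sum_{j\in\cR}U_j$, so that $M=aA+bU_T$. Write $E[M|A]=\mu A$. The residual variance is
\[
v=\|M-\mu A\|^2=b^2\Bigl(1+\frac{b^2}{1+Ka^2}\Bigr)=\frac{b^2(1+S)}{1+Ka^2}.
\]
Set $q=P^{1/3}$, $\alpha^2=(P-q^2)/(1+a^2)$ and $\beta=(1-\delta)q/\sqrt v$. Relay $j$ sends
\[
X_j^+=(\alpha U_j+V_j)/g_{jT},\qquad V_j=[\beta\,\ell_j(\mathbf a)+d_j-\alpha U_j]\bmod q\Lambda .
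\]
This is possible because $Y_j=U_j$, and it meets the power constraint.

The destination reads $Y^+$ in two ways. First,
\[
Y^+/\alpha=A+\Delta,\qquad \Delta=\Bigl(U_T^++\sum_jV_j\Bigr)\Big/\alpha,\qquad\|\Delta\|^2\sim Kq^2/\alpha^2 .
\]
Second, by \eqref{e:local},
\[
Y^++\beta bY-\sum_jd_j\ \equiv\ R:=\beta M+U_T^+\pmod{q\Lambda}.
\]
Since $\|R-\beta\mu Y^+/\alpha\|\le(1-\delta+o(1))q$, it recovers $R$ by (F3). It then forms
\[
\hat M=\frac R\beta-\frac1{b\beta}\Bigl(\frac{R^+}\beta-\frac{aY^{++}}\alpha\Bigr)
=M+\frac{a\Delta^+-U_T^{++}/\beta}{b\beta}.
\]
The norm of $\Delta^+$ is of order $P^{-1/6}$, while $1/\beta$ is of order $P^{-1/3}$. So
\begin{equation}\label{e:D2}
D\sim\frac{Ka^2q^2}{\alpha^2b^2\beta^2}\sim\frac{1+S}{(1-\delta)^2}\cdot\frac{Ka^2(1+a^2)}{(1+Ka^2)P}.
\end{equation}

Inserting \eqref{e:D1} and \eqref{e:D2} in \eqref{e:rate} and letting $\delta\to0$, we obtain the following theorem.

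\begin{thm}\label{t:ach}
Assume \eqref{e:assume}. If $P_k\to\infty$ and $P_i/P_k\to\infty$ for every other relay $i$, then
\[
C\ge C_\infty-(1+o(1))\frac{a_k^2}{2\Gamma_kP_k}.
\]
For a symmetric parallel network, as $P\to\infty$,
\[
C\ge C_\infty-(1+o(1))\frac{Ka^2(1+a^2)}{2(1+Ka^2)P}.
\]
\end{thm}

\section{The Capacity of the Gaussian SSMRSD Mesh Network to First Order}\label{s:cap}

The bounds in Theorems~\ref{t:upper} and~\ref{t:ach} agree. This gives our main result.

\begin{thm}\label{t:main}
Consider a Gaussian SSMRSD mesh network with fixed gains and fixed source power, in which every receiver hears the source and the destination hears every relay.
\begin{enumerate}
\item[(a)] Let the number of relays and the relay-to-relay gains be arbitrary. If $P_k\to\infty$ and $P_i/P_k\to\infty$ for every other relay $i$, then
\[
C=\frac12\log(1+S)-\frac{a_k^2}{2\bigl[(1+S-a_k^2)|\mathbf g_k|^2-(\mathbf a\cdot\mathbf g_k)^2\bigr]}\cdot\frac1{P_k}+o\Bigl(\frac1{P_k}\Bigr).
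\]
\item[(b)] If the network is symmetric parallel and $P\to\infty$, then
\[
C=\frac12\log(1+Ka^2+b^2)-\frac{Ka^2(1+a^2)}{2(1+Ka^2)}\cdot\frac1P+o\Bigl(\frac1P\Bigr).
\]
\end{enumerate}
\end{thm}

The first term in each expansion is the limit found in \cite[Theorem 3]{OM}. If the relay powers are $P_i=\tau^{e_i}$ with $e_i>0$ and $\tau\to\infty$, part (a) applies whenever the smallest exponent is attained only once. It therefore covers almost every choice of exponents.

\section{The Effect of Network Geometry and Relay Power}\label{s:effect}

\subsection{Comparison with Compress-and-Forward}

For $T=3$, part (a) requires only $P_2\to\infty$, and it reads
\[
C_\infty-C\sim\frac{\lambda_{12}P_1N_3}{2\lambda_{23}P_2N_2}.
\]
The Gaussian compress-and-forward rate \cite{EK} can be written as
\[
C_\infty-\frac12\log\Bigl(1+\frac{a_2^2}{1+b^2+g_{23}^2P_2}\Bigr).
\]
It is therefore optimal to first order.

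With several relays the picture changes. In \cite[Theorem 2]{OM}, take the constraint in which all relays form one group decoded by the destination. It requires the quantization noise variances to satisfy $\prod_jQ_j=\Omega(1/P_{\max})$, where $P_{\max}$ is the largest relay power. That rate thus falls short of $C_\infty$ by $\Omega(P_{\max}^{-1/K})$. This is the wrong order in part (b), and in part (a) whenever $P_{\max}=o(P_k^K)$.

\subsection{Relay Position}

Let $\varphi_k$ be the angle between the gain vectors $(a_j)_{j\ne k}$ and $(g_{kj})_{j\ne k}$. Then
\[
\Gamma_k=|\mathbf g_k|^2\bigl(1+(S-a_k^2)\sin^2\varphi_k\bigr).
\]
The stronger relays help the weakest one in two ways. They collect more of its power, through $|\mathbf g_k|^2$. They also provide a view of the source that is free of its interference, through $\sin^2\varphi_k$. If all gains and noise variances equal one, the gap in part (a) is asymptotic to $P_1/(2KP_k)$.

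\subsection{Equal Powers and the Direct Link}

In a symmetric parallel network, $\Gamma_kP_k=(1+(K-1)a^2)P$. The gap in part (b) exceeds even the sum $\sum_ka_k^2/(2\Gamma_kP_k)$, by the factor
\[
1+\frac{(K-1)a^4}{1+Ka^2}.
\]
So the separation of powers in part (a) cannot be dropped.

The constant in part (b) is the same for every $b>0$. When $b=0$, amplify-and-forward achieves the SNR $K^2a^2P/(1+a^2+KP)$, and its gap is asymptotically $K$ times smaller. So the hypothesis $b>0$ cannot be dropped either.

\section{Conclusions}\label{s:concl}

We found the exact first-order gap between the capacity of a Gaussian mesh network with a direct link and its infinite-power limit, when one relay is much weaker than the rest and when the relays are symmetric and parallel. In both regimes the gap is set by how accurately the destination can learn one linear combination of the observations, and no relay needs to decode. The constant remains open for other networks whose smallest relay powers are of the same order. Theorem~\ref{t:key} holds there too, so further lower bounds on $\EP(M|X,Y)$ would give further converses.

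\begin{thebibliography}{99}\small
\bibitem{OM} L. Ong and M. Motani, ``On the capacity of the single source multiple relay single destination mesh network,'' arXiv:cs/0702154, 2007.
\bibitem{CEG} T. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, 1979.
\bibitem{KGG} G. Kramer, M. Gastpar and P. Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{ADT} A. S. Avestimehr, S. Diggavi and D. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{NNC} S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{WBO} X. Wu, L. P. Barnes and A. \"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, 2019.
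\bibitem{LO} J. Liu and A. \"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' arXiv:1811.11303.
\bibitem{EGN} A. El Gamal, A. Gohari and C. Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139.
\bibitem{GLL} D. G\"und\"uz, Y. Liu and Y. Liu, ``An improved upper bound on the capacity of the primitive diamond relay channel,'' arXiv:2610.12034.
\bibitem{KZ} Y. Kochman and R. Zamir, ``Joint Wyner--Ziv/dirty-paper coding by modulo-lattice modulation,'' arXiv:0801.0815.
\bibitem{NG} B. Nazer and M. Gastpar, ``The case for structured random codes in network capacity theorems,'' arXiv:0802.0342.
\bibitem{Schein} B. Schein, \emph{Distributed Coordination in Network Information Theory}, Ph.D. thesis, MIT, 2001.
\bibitem{Gastpar} M. Gastpar, ``Uncoded transmission is exactly optimal for a simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, 2008.
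\bibitem{GN} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{BS} R. Bustin and S. Shamai, ``MMSE of `bad' codes,'' arXiv:1106.1017.
\bibitem{VG} S. Verd\'u and D. Guo, ``A simple proof of the entropy-power inequality,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}, Cambridge University Press, 2011.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{PV} D. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{OE} O. Ordentlich and U. Erez, ``A simple proof for the existence of `good' pairs of nested lattices,'' arXiv:1209.5083.
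\bibitem{Madiman} M. Madiman, ``On the entropy of sums,'' \emph{Proc. IEEE Information Theory Workshop}, 2008.
\bibitem{EZ} U. Erez and R. Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, 2004.
\end{thebibliography}

\end{document}
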